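# A logarithmic small-gain theorem for linear systems under aperiodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input/output tests for aperiodically sampled systems compare the frequency response of the nominal loop with the gain of a delay operator. This gain grows linearly in the bound $\bar h$ on the sampling intervals. In this paper, we determine how much of this growth is needed for linear loops with a zero-order hold and a common clock for all channels. We prove that a nominally stable loop of order $n$ is stable for every finite $\bar h$ if the $H_\infty$ norm of its complementary sensitivity is at most $c/\log(1+n)$, where $c>0$ is an absolute constant. This holds in discrete and in continuous time. In discrete time and for $\bar h\ge2$, we show that the smallest norm at which sampling can cause instability is $1/\log(1+\min\{n,\bar h\})$, up to absolute constants. We also derive frequency-dependent and data-driven conditions. Two examples show an unbounded improvement over gain and passivity multipliers, and the failure of the logarithmic law in $n$ for independent clocks.

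## I. Introduction

Packet losses, shared processors and event-based communication all cause feedback loops to be closed at irregular times. Often, only an upper bound $\bar h$ on the sampling intervals is known. The largest bound under which stability is retained is called the maximum sampling interval (MSI), and its estimation is the subject of a large literature [3]. Switched and impulsive system models [4], [5] lead to matrix inequalities that are solved for a given model and a given $\bar h$.

The robust input/output approach instead treats the sampling error as the output of an uncertain delay operator. Its gain was studied in [6], [7] and its passivity in [8]. Later contributions include further integral quadratic constraints [9], asynchronous links [10], dynamic multipliers for impulsive systems [11] and small-gain design under jitter [12].

In discrete time, Wildhagen et al. [2] combined this approach with noisy data. Wildhagen, Berberich, Hirche and Allgöwer [1] then found the exact gain of the delay operator and established input-feedforward passivity. They also observed that passivity certifies an infinite MSI for certain scalar systems, which their gain condition cannot do.

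This raises the question of what the gain of a loop actually implies about its MSI. Let $T$ be the complementary sensitivity of a loop of order $n$. The gain condition of [1] guarantees stability if $\|T\|_\infty$ is below a constant times $1/\bar h$. The $\ell_2$ gain of the sample-and-hold operator improves this to $1/\sqrt{\bar h}$. Its peak gain, combined with the inequality of Boyd and Doyle [13], gives $1/(4n)$ for every $\bar h$. To our knowledge, no general bound of better order than $1/\min\{n,\sqrt{\bar h}\}$ was available.

In this paper, we show that the correct order is
$$
\frac{1}{\log(1+\min\{n,\bar h\})},\qquad \bar h\ge2 .
$$
The main part of this statement is the bound in $n$. For a nominally stable loop with a common clock, logarithmically small gain rules out instability under every sampling pattern with bounded intervals. No assumption on phase, damping or time scales is needed, and the bound carries over to continuous time. For discrete-time loops of unrestricted order, we obtain the sharp leading constant and characterize, up to an absolute factor, which octave-band gain bounds guarantee stability. All sharpness statements concern the worst loop in a class.

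The proof of the bound in $n$ uses time-varying weights that are adapted to the sampling sequence. Their construction borrows from the one-sided weights of Sawyer [15] and the iteration of Rubio de Francia [16]. Interpolation [17] then turns an estimate in the spirit of [13], which is linear in $n$, into a logarithmic one. The bound in $\bar h$ draws on the relation between quadratic variation and half-order smoothness [14], and the extremal example is a classical polynomial of Fejér type [18].

Section II states the problem. Section III gives two descriptions of the delay operator, from which Section IV derives model-based and data-driven criteria. Section V contains two examples.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for induced 2-norms and $\ell_2$ norms, and $\|\cdot\|_\infty$ for the $H_\infty$ norm. Signals on $\mathbb N_0$ are extended by zero to $\mathbb Z$. With the forward shift $z$, let
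$$
\delta_d:=1-z^{-d},\qquad \mathsf M_d:=\frac1d\sum_{i=0}^{d-1}z^{-i}.
$$
The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Logarithms are natural.

## II. Setup and Problem Statement

We study the closed loop
$$
x(t+1)=Ax(t)+BKx(t_k),\qquad t_k\le t<t_{k+1}, \tag{1}
$$
with $x(0)=x_0\in\mathbb R^n$ and any number of inputs. The integer sampling instants satisfy $t_0=0$ and $1\le h_k:=t_{k+1}-t_k\le\bar h$. We set $t_k:=k$ for $k<0$.

We call (1) *stable for $\bar h$* if it is exponentially stable, uniformly over these sequences. The MSI is the supremum of all such $\bar h$. If it is infinite, the decay constants may still depend on $\bar h$.

**Assumption 1.** The matrix $A_K:=A+BK$ is Schur.

This assumption is necessary because $h_k\equiv1$ is admissible. The matrix $A$ may be unstable. We seek stability conditions in terms of $n$, $\bar h$ and the magnitude of
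$$
T(z):=K(zI-A_K)^{-1}B .
$$
In particular, we wish to determine $\gamma^*(n,\bar h)$, the infimum of $\|T\|_\infty$ over all loops of order at most $n$ that satisfy Assumption 1 and are not stable for $\bar h$.

## III. Robust input/output approach

### A. Main Idea

Define the sample-and-hold operator and the delay operator of [1] by
$$
(\mathcal Su)(t):=u(t_k),\qquad (\Delta y)(t):=\sum_{i=t_k}^{t-1}y(i),\qquad t_k\le t<t_{k+1}.
$$
They are related by $\mathcal S-I=\Delta(1-z)$. With $u=Kx$ and $e=(\mathcal S-I)u$, system (1) becomes $x(t+1)=A_Kx(t)+Be(t)$. Hence
$$
e=(\mathcal S-I)(Te+u_0),\qquad u_0(t):=KA_K^tx_0,\quad t\ge0. \tag{2}
$$
By strict causality, (2) has a unique solution.

Let $\rho\in(0,1]$ be such that $A_K/\rho$ is Schur. Suppose that $(\mathcal S-I)T$ is a strict contraction in a norm equivalent to $\|\rho^{-t}e\|$, with contraction and equivalence constants that do not depend on the sampling sequence. The Neumann series for (2) then gives
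$$
\sum_{t\ge0}\rho^{-2t}|x(t)|^2\le C_0|x_0|^2 \tag{3}
$$
with one constant $C_0$ for all sequences. Restarting at $t_k$ shows that $V_k:=\sum_{t\ge t_k}|x(t)|^2$ satisfies $V_k\le C_0(V_k-V_{k+1})$. Thus (1) is stable for $\bar h$.

The norm in this argument is at our disposal, and it may depend on the sampling sequence. We use this freedom to go below the exact unweighted gain found in [1].

### B. Input/Output Properties of the Delay Operator

We begin with time-invariant multipliers. For $c_0>0$ and finitely many numbers $c_d\ge0$, let
$$
W(\omega):=c_0+\sum_{d\ge1}c_d|1-e^{jd\omega}|^2,\qquad
\theta_1:=\sum_{d\ge1}dc_d,\qquad
\theta_2:=\sup_{0<\omega\le\pi}\frac{W(\omega)-c_0}{|1-e^{j\omega}|}.
$$
We identify $W$ with the corresponding Fourier multiplier.

**Lemma 1.** For every admissible sampling sequence,
$$
\|W^{1/2}\Delta W^{1/2}\|\le
\left\|\begin{bmatrix}c_0\|\Delta\|&2\sqrt{\bar hc_0\theta_1}\\2\sqrt{\bar hc_0\theta_1}&2\theta_1+\theta_2\end{bmatrix}\right\|
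\le2\bar hc_0+2\theta_1+\theta_2 .
$$

Appendix A contains the proof. Using the norm $\|W^{1/2}e\|$ in Section III-A, we see that under Assumption 1, system (1) is stable for $\bar h$ if
$$
|1-e^{j\omega}|\,\|T(e^{j\omega})\|\le W(\omega)\ \text{ for all }\omega,\qquad 2\bar hc_0+2\theta_1+\theta_2<1. \tag{4}
$$

Next, we introduce time-varying weights. Fix $\alpha\in(0,\frac14]$, a power of two $H\ge\bar h$, and $\rho\in(0,1]$ with $\rho^H\ge\frac12$. Let
$$
\mathcal D:=\{1,2,4,\dots,H\},\qquad \lambda_d:=\alpha+(d/H)^{1/4}.
$$
Given positive weights $w_d(t)$, we define $\|v\|_d^2:=\sum_tw_d(t)|v(t)|^2$ and
$$
\|u\|_{\rm in}^2:=\sum_{d\in\mathcal D}\frac{\|\delta_du\|_d^2}{d\lambda_d},\qquad
\|e\|_{\rm out}^2:=\frac{\|e\|_H^2}{H}+\sum_{d\in\mathcal D}\frac{\lambda_d}{d}\|\delta_de\|_d^2 .
$$
The following lemma is our main technical result.

**Lemma 2.** For every admissible sampling sequence, there are weights with $H^{-\alpha}\le\rho^{2t}w_d(t)\le H^\alpha$ and the following properties.

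(a) We have $w_d(t')\lesssim w_d(t)$ for $t\le t'\le t+d$, and $2^{-\alpha}\le w_{2d}(t)/w_d(t)\le2^\alpha$. In particular, $\|\mathsf M_dv\|_d\lesssim\|v\|_d$.

(b) Every proper rational matrix $\Theta$ of order at most $N$ with all poles in $|z|<\rho$ satisfies
$$
\|\Theta v\|_d\le\big(24(2N+1)\big)^{2\alpha}\max_{|z|=\rho}\|\Theta(z)\|\;\|v\|_d .
$$

(c) We have $\|(\mathcal S-I)u\|_{\rm out}\lesssim\|u\|_{\rm in}$.

The implied constants are absolute and, in particular, independent of $\alpha$ and $H$. The weights are constructed in Appendix B.

## IV. Stability criteria

### A. Model-based

We consider frequency responses that satisfy, for some $\gamma,\mu\ge0$,
$$
\|T(e^{j\omega})\|\le\gamma+\frac{\mu}{|1-e^{j\omega}|},\qquad0<\omega\le\pi. \tag{5}
$$
The gain condition of [1] treats the case $\gamma=0$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 and (5) hold. Then (1) is stable for $\bar h$ if at least one of these conditions is satisfied:

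(i) $\ \gamma\log(1+n)+\mu\bar h\le c$;

(ii) $\ \gamma\left(\frac2\pi\log\bar h+4.4\right)+2\mu\bar h<1$.

In particular, the MSI is infinite if $\|T\|_\infty\le c/\log(1+n)$.

*Proof.* (i) Set $\alpha:=1/(4+\log n)$ and
$$
\Theta(z):=\frac{1-z^{-1}}{\alpha(1-z^{-1})+1/H}\,T(z). \tag{6}
$$
The scalar filter can be applied to the $n$ states, so $\Theta$ has order at most $2n$. For later use, we allow any $\rho$ as in Lemma 2 and first prove the following claim.

*Claim: There is an absolute $c_1>0$ such that (3) holds whenever $A_K/\rho$ is Schur and $\Theta$ is analytic with $\|\Theta(z)\|\le c_1$ on $|z|\ge\rho$.*

For $N=2n$, the factor $(24(2N+1))^{2\alpha}$ is bounded by an absolute constant. Since $\delta_dT=\Theta(\alpha\delta_d+\frac dH\mathsf M_d)$, Lemma 2(a) and (b) give
$$
\|\delta_dTe\|_d^2\lesssim c_1^2\left(\alpha^2\|\delta_de\|_d^2+(d/H)^{2-\alpha}\|e\|_H^2\right).
$$
We divide by $d\lambda_d$ and sum over $d\in\mathcal D$. In the first term we use $\alpha\le\lambda_d$, and in the second $\lambda_d\ge(d/H)^{1/4}$. This yields $\|Te\|_{\rm in}\lesssim c_1\|e\|_{\rm out}$. By Lemma 2(c), the gain of $(\mathcal S-I)T$ in $\|\cdot\|_{\rm out}$ is at most $\frac12$ if $c_1$ is small enough. This norm is equivalent to $\|\rho^{-t}e\|$ uniformly over all sampling sequences, which proves the claim.

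Now take $\rho=1$ and $H<2\bar h$. On the unit circle, $1-z^{-1}$ has nonnegative real part. Hence the filter in (6) has modulus at most $\min\{1/\alpha,H|1-z|\}$. It follows that $\|\Theta\|_\infty\le\gamma/\alpha+\mu H$, which is at most $c_1$ if $c$ is small enough.

(ii) We may assume $\mu>0$. The Fourier series of $|\sin(\omega/2)|$ gives
$$
|1-e^{j\omega}|=\frac4\pi\sum_{d=1}^\infty\frac{|1-e^{jd\omega}|^2}{4d^2-1},
$$
and the terms with $d>\bar h$ contribute at most $4/(\pi\bar h)$. Therefore, the first condition in (4) holds with
$$
c_0=\mu+\frac{4\gamma}{\pi\bar h},\qquad c_d=\frac{4\gamma}{\pi(4d^2-1)},\quad1\le d\le\bar h .
$$
Here $\theta_2\le\gamma$. Since $\frac{4d}{4d^2-1}\le\log\frac d{d-1}$ for $d\ge2$, we also have $2\theta_1\le\frac{2\gamma}\pi(\frac43+\log\bar h)$. The second condition in (4) now follows from $\frac8\pi+\frac8{3\pi}+1<4.4$. ∎

**Remark 1.** We have not evaluated or optimized $c$, and the value produced by the proof is small. Conditions (ii) and (4) are explicit and can be used numerically.

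The next result shows that neither logarithm can be improved.

**Theorem 2.** For all $n\ge1$ and $\bar h\ge2$,
$$
\gamma^*(n,\bar h)\asymp\frac1{\log(1+\min\{n,\bar h\})}.
$$
If $n\ge2\bar h$, then
$$
\frac2\pi\log\bar h-1\le\frac1{\gamma^*(n,\bar h)}\le\frac2\pi\log\bar h+4.4 .
$$

*Proof.* Theorem 1 gives the lower bounds on $\gamma^*$. For the upper bounds, fix $h\ge2$ and set
$$
p_i:=\frac1{2i-1}-\frac1{2h},\qquad\Lambda:=\sum_{i=1}^hp_i,\qquad
P(z):=\frac1{2\Lambda}\sum_{i=1}^hp_i\left(z^{-h-i}-z^{-h-1+i}\right).
$$
Note that $\Lambda\ge\max\{\frac56,\frac12\log h\}$. The polynomial $\sum_ip_i\sin((2i-1)\vartheta)$ is a Fejér mean of $\frac\pi4\operatorname{sgn}(\sin\vartheta)$, so its modulus is at most $\frac\pi4$. Taking $\vartheta=\omega/2$ shows that $\|P\|_\infty\le\pi/(4\Lambda)<1$.

Realize $P=K(zI-A)^{-1}B$ with $A$ nilpotent of size $2h$. Then $A_K$ is Schur, $T=P/(1-P)$, and
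$$
1/\|T\|_\infty\ge4\Lambda/\pi-1\ge\tfrac2\pi\log h-1 .
$$
The square wave with $v(t)=(-1)^k$ for $kh\le t<(k+1)h$ satisfies $(Pv)(kh)=(-1)^k$. Thus (1) has a nonzero periodic trajectory for $h_k\equiv h$.

For $n\ge4$, we use $h=\min\{\bar h,\lfloor n/2\rfloor\}$. Bounded values of $\min\{n,\bar h\}$ are covered by $A=2$, $B=1$, $K=-2$. This loop has $\|T\|_\infty=2$ and is unstable for $h_k\equiv2$. ∎

Consequently, among loops of arbitrary order with Schur $A_K$ and $\|T\|_\infty\le\gamma$, the smallest MSI is $e^{\pi/(2\gamma)}$ up to absolute factors.

We now allow a separate bound on each octave $\Omega_d:=(\frac\pi{2d},\frac\pi d]$, $d=1,2,4,\dots$

**Theorem 3.** Let $\bar h\ge2$, and let $H$ be the smallest power of two with $H\ge\bar h$. Given numbers $\gamma_1,\gamma_2,\gamma_4,\dots$ with $\inf_d\gamma_d>0$, define
$$
\mathcal I:=\sup_{d\ge H}\frac Hd\gamma_d+\sum_{d<H}\gamma_d .
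$$
Consider all loops, of any order, that satisfy Assumption 1 and $\|T(e^{j\omega})\|\le\gamma_d$ on every $\Omega_d$. If $\mathcal I<1/(2\pi)$, all of them are stable for $\bar h$. If $\mathcal I$ exceeds a certain absolute constant, some single-input loop among them is not asymptotically stable for $h_k\equiv\bar h$.

We prove this in Appendix C. Below the Nyquist frequency of the longest interval, only the worst weighted octave matters. Above it, the gains of the octaves add up.

Because the coefficient of $\gamma$ in condition (i) does not depend on $\bar h$, this condition survives the passage to continuous time.

**Corollary 1.** There is an absolute constant $c>0$ with the following property. Consider $\dot x(t)=Ax(t)+BKx(t_k)$ with real sampling instants $t_k\to\infty$ and $0<t_{k+1}-t_k\le\bar h$. Suppose $A_K$ is Hurwitz and
$$
\|K(j\omega I-A_K)^{-1}B\|\le\gamma+\mu/\omega\quad(\omega>0),\qquad\gamma\log(1+n)+\mu\bar h\le c
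$$
for some $\gamma,\mu\ge0$. Then the system is exponentially stable, uniformly over all such sampling sequences.

The limit argument is given in Appendix D.

### B. Data-driven

Suppose now that $A$ and $B$ are unknown. Under [1, Assumptions 1–3], a finite noisy state-input trajectory yields a known symmetric matrix $\Pi$ such that every pair consistent with the data satisfies
$$
\begin{bmatrix}I\\ [A\ \ B]\end{bmatrix}^\top\Pi\begin{bmatrix}I\\ [A\ \ B]\end{bmatrix}\succeq0; \tag{7}
$$
see the proof of [1, Theorem 2]. We need only (7). Write $|v|_{\mathcal X}^2:=v^\top\mathcal Xv$.

**Corollary 2.** Let $\gamma,\mu\ge0$ satisfy condition (i) or (ii) of Theorem 1. Suppose there are a matrix $\mathcal X\succ0$ and a positive definite quadratic form $V$ such that
$$
V(x^+,\xi+\mu e)-V(x,\xi)+|Kx|_{\mathcal X}^2-|(\gamma+\mu)e+\xi|_{\mathcal X}^2+\zeta^\top\Pi\zeta<0 \tag{8}
$$
for all nonzero $(x,\xi,e,x^+)$, where $\zeta$ stacks $x$, $Kx+e$ and $x^+$. If $\mu=0$, we fix $\xi=0$. Then (1) is stable for $\bar h$ for every pair satisfying (7).

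*Proof.* For $x^+=A_Kx+Be$, the last term in (8) is nonnegative. Taking $e=\xi=0$ shows that $A_K$ is Schur. For $|z|=1$ with $z\ne1$, insert $x=(zI-A_K)^{-1}Be$ and $\xi=\mu e/(z-1)$ into the Hermitian extension of (8). The terms in $V$ cancel, leaving
$$
|T(z)e|_{\mathcal X}\le\left|\gamma+\frac{\mu z}{z-1}\right||e|_{\mathcal X}.
$$
Thus (5) holds after replacing $(B,K)$ by $(B\mathcal X^{-1/2},\mathcal X^{1/2}K)$. This replacement leaves (1) unchanged. ∎

For fixed $\gamma$ and $\mu$, condition (8) is a linear matrix inequality whose size does not depend on $\bar h$. With $\mu=0$ and condition (i), it certifies an infinite MSI from noisy data.

## V. Examples

### A. Comparison with gain and passivity multipliers

Let $n=2^q$ with $q$ odd. The Rudin–Shapiro polynomial $R$ [21] has $n$ coefficients equal to $\pm1$ and satisfies $\max_{|z|=1}|R(z)|=R(1)=\sqrt{2n}$. Consider
$$
T(z)=-\gamma z^{-1}R(-z^{-1})/\sqrt{2n}.
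$$
A minimal realization $(A_K,B,K)$ defines a loop (1) with $A=A_K-BK$, for which $\|T\|_\infty=T(-1)=\gamma$.

The transfer matrix $G(z)=(1-z)(zI-A_K)^{-1}BK$ used in [1] has the real eigenvector $v=(I+A_K)^{-1}B$ at $z=-1$, with eigenvalue $2\gamma$. Therefore, the combined gain and passivity test [1, Corollary 2] requires
$$
(4\gamma^2g^2-1)\,v^\top\mathcal Xv+(4\gamma^2+4\gamma)\,v^\top\mathcal Yv<0
$$
for some $\mathcal X\succ0$ and $\mathcal Y\succeq0$, where $g$ is the worst-case gain of $\Delta$. For $\bar h\ge2$, a constant input on the first $\bar h-1$ steps of a longest interval shows that $g\ge\bar h/2$. Hence the test fails unless $\bar h<1/\gamma$.

For $\gamma=0.1$, that test certifies at most $\bar h=9$, and the $\ell_2$ gain $\sqrt{\bar h}$ of $\mathcal S-I$ certifies $\bar h=99$. Theorem 1(ii) certifies $\bar h=6600$ for every $n$.

For $\gamma=c/\log(1+n)$, Theorem 1(i) gives an infinite MSI. The test of [1] gives only $O(\log n)$. A peak-gain argument fails for large $n$, because the impulse response of $T$ has $\ell_1$ norm $\gamma\sqrt{n/2}$.

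### B. Independent clocks

Lemma 1 can be applied to each component separately. Condition (4) therefore gives $x\in\ell_2$ even if every input has its own sampling sequence. In contrast, Theorem 1(i) needs the common clock.

For $i=1,\dots,p$, let $d_i=2^i$ and $r_i=2^{-1/d_i}$, and define
$$
\varphi_i(z)=\frac{(z-1)(r_i-r_i^2)}{(z-r_i)(z-r_i^2)},\qquad
P=\frac4{\sqrt p}\begin{bmatrix}0&\varphi^\top\\ \varphi&0\end{bmatrix}.
$$
Realize $P=K(zI-A)^{-1}B$ with $A$ Schur and $n=4p$. Since $|\varphi_i(e^{j\omega})|\lesssim\min\{d_i\omega,1/(d_i\omega)\}$, we have $\|P\|_\infty\lesssim n^{-1/2}$. For large $n$, it follows that $A_K$ is Schur and $\|T\|_\infty\lesssim n^{-1/2}$.

Sample channel $0$ at the times $kh$ and channel $i$ at the times $kh\pm d_i$. The step response $r_i^t-r_i^{2t}$ of $\varphi_i$ equals $\frac14$ at $t=d_i$ and tends to zero. Consider the map over one period, starting midway between two samples of channel $0$. As $h\to\infty$, the filter states settle and this map converges. Its limit acts on the held values by
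$$
v_0^+=-p^{-1/2}\sum_{i=1}^pv_i,\qquad v_i^+=p^{-1/2}(v_0^+-v_0).
$$
The limit has the eigenvalue $-(1+\sqrt5)/2$, so the loop is unstable for large $h$. Hence Theorem 1(i) cannot follow from any test that remains valid for independent clocks.

## Appendix

### A. Proof of Lemma 1

It suffices to treat scalar signals. Let $\Psi$ be the column of operators $\sqrt{c_0}I$ and $\sqrt{c_d}\,\delta_d$. Since $\Psi^*\Psi=W$, the norm to be estimated equals $\|\Psi\Delta\Psi^*\|$.

We use two facts. The squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Moreover, applying $\delta_d$ to the indicator of an interval gives a signal of $\ell_1$ norm at most $2d$.

The rows and columns of $\Delta$ are indicators of intervals of length less than $\bar h$. Hence $\|\Delta\|\le\bar h$, and both $\delta_d\Delta$ and $\Delta\delta_d^*$ have norm at most $2\sqrt{d\bar h}$. This gives the off-diagonal entries in the lemma.

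With $Z_d:=\sum_{i=0}^{d-1}z^i$, we have $\delta_d^*=(1-z)Z_d$, and therefore
$$
\delta_d\Delta\delta_{d'}^*=\delta_d\mathcal SZ_{d'}-\delta_dZ_{d'}.
$$
The absolute row sums of $\delta_d\mathcal SZ_{d'}$ are at most $2d'$. Its absolute column sums are at most $2d$, because $\mathcal S$ maps the indicator of an interval to the indicator of a possibly empty interval. Its norm is thus at most $2\sqrt{dd'}$, and the block operator $[\sqrt{c_dc_{d'}}\,\delta_d\mathcal SZ_{d'}]$ has norm at most $2\theta_1$.

The block operator $[\sqrt{c_dc_{d'}}\,\delta_dZ_{d'}]$ is time-invariant, and its rank-one symbol has norm $(W(\omega)-c_0)/|1-e^{j\omega}|\le\theta_2$. This proves the first inequality. For the second, the $2\times2$ matrix is bounded entrywise by $2vv^\top+\theta_2I$ with $v=(\sqrt{\bar hc_0},\sqrt{\theta_1})^\top$. ∎

### B. Proof of Lemma 2

*Step 1: Construction and property (a).* Set $\epsilon:=100^{-1/\alpha}\le10^{-8}$. Define numbers $\nu_k$, $k\in\mathbb Z$, by
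$$
\nu_k=\epsilon h_k\max\Big\{1,\ \sup_{l>k}\frac{\nu_l}{t_l-t_k}\Big\}.
$$
Since $t_l-t_k\ge h_k$, the right-hand side is a contraction of $[0,H]^{\mathbb Z}$ in the supremum norm, so a unique solution exists in this set. For integers $t$ and $r\ge1$, let
$$
F(t,r):=\max\Big\{1,\ \sup_{t_l\ge t}\frac{\nu_l}{t_l-t+r}\Big\}\in[1,H].
$$
The supremum is attained whenever it exceeds one. The following facts are immediate from the definitions.

- (F1) $F(t,r)$ is nonincreasing in $r$, and $rF(t,r)$ is nondecreasing in $r$.
- (F2) $F(t',r)\le\left(1+\frac{t'-t}r\right)F(t,r)$ for $t\le t'$.
- (F3) $F(t_k+1,1)=F(t_{k+1},h_k)=\nu_k/(\epsilon h_k)$, and $F(t,1)$ is at least this value for $t_k<t\le t_{k+1}$.

Apply the same construction to the reflected sampling set $\{-t_k\}$, and let $\check F(t,r)$ be its value at $(-t,r)$. Every statement about $F$ then has a mirror image for $\check F$. We choose
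$$
w_d(t):=\rho^{-2t}\left(\frac{F(t,d)}{\check F(t,d)}\right)^{\alpha}.
$$
Property (a) follows from (F1), (F2), their mirror images and $\rho^H\ge\frac12$.

*Step 2: A packing estimate.* We show that for $\alpha\le\beta\le\frac12$ and all $t$ and $r$,
$$
\sum_{i=1}^ri^{\beta-1}F(t+i-1,1)^\beta\le\frac{12}\beta\big(rF(t,r)\big)^\beta. \tag{9}
$$
Translate time so that $t=1$. Write $f(i):=F(i,1)$ and $M:=F(1,r)$, and denote the sum by $S$. We will use the bound
$$
\sum_{i=1}^ai^{\beta-1}(a-i+1)^{-\beta}\le\int_0^as^{\beta-1}(a-s)^{-\beta}\,ds=\frac\pi{\sin\pi\beta}\le\frac2\beta. \tag{10}
$$
To each $i\in[1,r]$ with $f(i)>1$, assign an index $k$ that attains the supremum in $f(i)$. Then $\nu_k\le(t_k-1+r)M$. Let $a^*$ be the last sampling instant not exceeding $r$.

If $f(i)=1$ or $t_k\ge r$, then $f(i)\le2rM/(r-i+1)$. If $t_k=a^*$, then $f(i)\le2rM/(a^*-i+1)$. By (10), all these $i$ together contribute at most $\frac4\beta(2rM)^\beta$ to $S$.

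Every remaining $i$ is assigned to an index $k$ with $1\le t_k<t_{k+1}\le r$. Write $a=t_k$ and $h=h_k$. By (F2) and (F3),
$$
\frac{\epsilon h\,f(a+1)}{a-i+1}=f(i)\ge F(a+h,\,h+a-i+1)\ge\frac{h\,f(a+1)}{h+a-i+1},
$$
where the first inequality also follows directly by restricting the supremum in $f(i)$ to $t_l\ge a+h$, and the second uses (F1). Hence $a-i+1\le2\epsilon h$. We claim that
$$
\sum_{\substack{1\le i\le a\\ a-i+1\le2\epsilon h}}i^{\beta-1}\Big(\frac{\epsilon h}{a-i+1}\Big)^\beta\le\frac12\sum_{i=a+1}^{a+h}i^{\beta-1}. \tag{11}
$$

Suppose first that $a\le\sqrt\epsilon h$. By (10) and $\epsilon^\beta\le\frac1{100}$, the left side is at most $h^\beta/(50\beta)$. The sum on the right is at least $(h^\beta-(2\sqrt\epsilon h)^\beta)/\beta\ge h^\beta/(2\beta)$.

Suppose now that $a>\sqrt\epsilon h$. Then $i\ge a/2$ on the left side, which is therefore at most $8\epsilon ha^{\beta-1}$. The sum on the right is at least $h(a+h)^{\beta-1}\ge\frac12\sqrt\epsilon\,ha^{\beta-1}$. This proves (11).

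By (11) and (F3), the indices assigned to $k$ contribute at most half of the part of $S$ that belongs to $(t_k,t_{k+1}]$. These intervals are disjoint and lie in $[1,r]$. Hence $S\le\frac4\beta(2rM)^\beta+\frac12S$, which gives (9).

*Step 3: Property (b).* Replacing $\Theta(z)$ by $\Theta(\rho z)$ and $v(t)$ by $\rho^{-t}v(t)$, we may assume $\rho=1$. We also normalize so that $\|\Theta\|_\infty\le1$. For every integer $r\ge1$,
$$
\frac1r\sum_{i=0}^{r-1}F(t+i,d)^{1/2}\le24\,F(t,d)^{1/2}. \tag{12}
$$
For $r\le d$, this follows from (F2). For $r>d$, it follows from (F1) and (9) with $\beta=\frac12$.

By the bounded real lemma, $\Theta$ has a realization $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ of order at most $N$ whose system matrix is a contraction. Both Gramians are then at most $I$. Taking traces shows that $\sum_i\|\mathsf C\mathsf A^i\|^2$ and $\sum_i\|\mathsf A^i\mathsf B\|^2$ are at most $N$. Set
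$$
\kappa_0:=1,\qquad\kappa_{2i+1}=\kappa_{2i+2}:=\|\mathsf C\mathsf A^i\|\,\|\mathsf A^i\mathsf B\|.
$$
Since $\|\mathsf A\|\le1$, this sequence is nonincreasing and dominates the norm of the impulse response of $\Theta$. Its sum is at most $2N+1$.

Write $\phi:=F(\cdot,d)^{1/2}$, $\check\phi:=\check F(\cdot,d)^{1/2}$ and $N_1:=24(2N+1)$. Summation by parts in (12) and its mirror image gives
$$
\sum_i\kappa_i\phi(t+i)\le N_1\phi(t),\qquad\sum_i\kappa_i\check\phi(t-i)\le N_1\check\phi(t).
$$
By the Cauchy–Schwarz inequality,
$$
|(\Theta v)(t)|^2\le N_1\check\phi(t)\sum_{s\le t}\kappa_{t-s}\frac{|v(s)|^2}{\check\phi(s)}.
$$
Multiplying by $\phi(t)/\check\phi(t)$ and summing shows that $\Theta$ has gain at most $N_1$ on $\ell_2$ with weight $\phi/\check\phi$.

The Stein–Weiss theorem [17] states that an operator with gain at most $1$ on $\ell_2$ and at most $N_1$ on $\ell_2$ with weight $w$ has gain at most $N_1^\vartheta$ with weight $w^\vartheta$, for $0<\vartheta<1$. The choice $\vartheta=2\alpha$ proves (b).

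*Step 4: Reduction of (c) to one sampling interval.* All scales $d,d'$ below belong to $\mathcal D$. Let $e=(\mathcal S-I)u$. For the $k$th interval, write $a=t_k$, $b=t_{k+1}$ and $h=b-a$, and let $D$ be the smallest power of two with $D\ge h$. Define
$$
L_{k,d}:=\frac1d\sum_{\substack{a<t<b\\ t<a+d}}w_d(t)|e(t)|^2,\qquad
R_{k,d}:=\frac1d\sum_{\substack{a<t<b\\ t\ge b-d}}w_d(t+d)|e(t)|^2 .
$$
If $t$ and $t-d$ lie in the same interval $[a,b)$, then $\delta_de(t)=-\delta_du(t)$. Otherwise, we use $|\delta_de(t)|\le|e(t)|+|e(t-d)|$. Moreover, $\|e\|_H^2/H=\sum_kL_{k,H}$, $\lambda_H\ge1$ and $\lambda_d\le2/\lambda_d$.

For $d\ge D$, property (a) and $\lambda_d\le(d/D)^{1/4}\lambda_D$ give $\lambda_d(L_{k,d}+R_{k,d})\lesssim(D/d)^{1/2}\lambda_DL_{k,D}$. Together, these observations yield
$$
\|e\|_{\rm out}^2\lesssim\|u\|_{\rm in}^2+\sum_k\sum_{d\le D}\lambda_d(L_{k,d}+R_{k,d}). \tag{13}
$$

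Set $g_d:=\mathsf M_d|\delta_du|$ and $\Gamma_d:=\sum_{d'\le d}g_{d'}$. We have the identities
$$
\mathsf M_d-\mathsf M_{2d}=\tfrac12\mathsf M_d\delta_d,\qquad
\mathsf M_du(t')-\mathsf M_du(t)=\frac1d\sum_{t<s\le t'}\delta_du(s).
$$
The second expression has norm at most $g_d(t')$ if $0\le t'-t\le d$.

For $t$ occurring in $L_{k,d}$, we pass from $u(t)$ to $u(a)$ through $\mathsf M_du(t)$ and $\mathsf M_du(a)$. This gives
$$
|e(t)|\le\Gamma_d(t)+\Gamma_d(a). \tag{14}
$$
For $t$ occurring in $R_{k,d}$, we pass through $\mathsf M_du(t)$, $\mathsf M_du(b-1)$, $\mathsf M_Du(b-1)$ and $\mathsf M_Du(a)$. This gives
$$
|e(t)|\le\Gamma_d(t)+2\sum_{d\le d'\le D}g_{d'}(b-1)+\Gamma_D(a). \tag{15}
$$

By (a), the total contribution of the terms $\Gamma_d(t)$ to (13) is at most a constant times
$$
\sum_d\frac{\|\Gamma_d\|_d^2}d\lesssim\sum_d\Bigg(\sum_{d'\le d}\Big(\frac{d'}d\Big)^{\frac{1-\alpha}2}\frac{\|\delta_{d'}u\|_{d'}}{\sqrt{d'}}\Bigg)^2\lesssim\|u\|_{\rm in}^2 .
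$$
The last step is Young's convolution inequality over the dyadic scales.

For the other terms, define the local energy
$$
E_k:=\sum_{d\le D}\frac1{d\lambda_d}\sum_{s\in(a-d,a]\cup[b-d,b)}w_d(s)|\delta_du(s)|^2 .
$$
Only intervals with $h>d/2$ contribute at scale $d$. Each pair $(d,s)$ therefore occurs for at most four values of $k$, and $\sum_kE_k\le4\|u\|_{\rm in}^2$.

Let $p_d$ and $q_d$ be the means of $w_d$ over $(a,a+d]$ and $[b,b+d)$, respectively. Let $\check p_d$ and $\check q_d$ be the means of $1/w_d$ over $[b-d,b)$ and $(a-d,a]$, respectively. For $d\le D$, the Cauchy–Schwarz inequality gives
$$
\Gamma_d(a)^2\le E_k\sum_{d'\le d}\lambda_{d'}\check q_{d'},\qquad
\Big(\sum_{d\le d'\le D}g_{d'}(b-1)\Big)^2\le E_k\sum_{d\le d'\le D}\lambda_{d'}\check p_{d'} .
$$
Thus the remaining terms of (14) and (15) contribute at most a constant times $E_k(\Sigma_1+\Sigma_2+\Sigma_3)$ to (13), where
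$$
\begin{aligned}
\Sigma_1&:=\sum_{d'\le d\le D}\lambda_dp_d\,\lambda_{d'}\check q_{d'},\qquad
\Sigma_2:=\sum_{d\le d'\le D}\lambda_dq_d\,\lambda_{d'}\check p_{d'},\\
\Sigma_3&:=\Big(\sum_{d\le D}\lambda_dq_d\Big)\Big(\sum_{d\le D}\lambda_d\check q_d\Big).
\end{aligned}
$$
It remains to bound these three sums by an absolute constant.

*Step 5: The three sums.* All times involved are within $3H$ of each other. The factors $\rho^{\pm2t}$ therefore cancel up to a constant, and we omit them. Set
$$
f_0:=F(b,h),\qquad Q_d:=\Big(\frac{d\,\check F(a,d)}{hf_0}\Big)^\alpha .
$$
By (F1), $Q_d$ is nondecreasing in $d$.

For $s\in(a-d,a]$, we have $F(s,d)\ge\nu_k/(2d)=\epsilon hf_0/(2d)$. Since $\epsilon^{-\alpha}=100$,
$$
\check q_d\lesssim(hf_0)^{-\alpha}d^{\alpha-1}\sum_{i=1}^d\check F(a-i+1,d)^\alpha. \tag{16}
$$
By the mirror image of (F2), this implies $\check q_d\lesssim Q_d$. Summing (16) over the scales, and using (F1) and the mirror image of (9) with $\beta=\alpha$, we also obtain
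$$
\sum_{d'\le d}\check q_{d'}\lesssim(hf_0)^{-\alpha}\sum_{i=1}^di^{\alpha-1}\check F(a-i+1,1)^\alpha\lesssim\frac{Q_d}\alpha .
$$
We apply the latter bound to the term $\alpha$ in $\lambda_{d'}$, and the former to the term $(d'/H)^{1/4}$. This gives
$$
\sum_{d'\le d}\lambda_{d'}\check q_{d'}\lesssim Q_d. \tag{17}
$$

For $t\in(a,a+d]$, facts (F1)–(F3) and the mirror image of (F2) give $F(t,d)\le2f_0$ and $\check F(t,d)\ge\check F(a,d)/2$. Hence $p_dQ_d\lesssim(d/h)^\alpha$. Since $D<2h$,
$$
\Sigma_1\lesssim\sum_{d\le D}\big(\alpha+(d/H)^{1/4}\big)(d/h)^\alpha\lesssim1 .
$$
Reflecting time exchanges $a$ with $b$ and $w_d$ with $1/w_d$. It turns $\Sigma_1$ into $\Sigma_2$, so $\Sigma_2\lesssim1$. Finally, (17) with $d=D$ and its mirror image give
$$
\Sigma_3\lesssim\Big(\frac{2\check F(a,h)}{F(b,h)}\Big)^\alpha\Big(\frac{2F(b,h)}{\check F(a,h)}\Big)^\alpha\lesssim1 .
$$
This proves (c). ∎

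### C. Proof of Theorem 3

*Sufficiency.* On $\Omega_d$, we have $|1-e^{j\omega}|\le\pi/d$ and $|1-e^{jd\omega}|^2\ge2$. The first condition in (4) therefore holds with $c_0=\sup_{d\ge H}\pi\gamma_d/d$ and $c_d=\pi\gamma_d/(2d)$ for powers of two $d<H$. Since $|1-e^{jd\omega}|^2\le2d|1-e^{j\omega}|$, we have $\theta_2\le2\theta_1$. Hence $2\bar hc_0+2\theta_1+\theta_2\le2\pi\mathcal I<1$.

*Necessity.* Let $h=\bar h$, and let $\vartheta$ be an irrational multiple of $\pi$. Denote by $\omega_1,\dots,\omega_h\in(-\pi,\pi)$ the solutions of $e^{jh\omega}=e^{j\vartheta}$. Let $g_i$ be the bound $\gamma_d$ for the octave containing $|\omega_i|$. The staircase signal that equals $e^{jk\vartheta}$ on $[kh,(k+1)h)$ is
$$
v(t)=\sum_iv_ie^{j\omega_it},\qquad v_i:=\frac1h\sum_{l=0}^{h-1}e^{-jl\omega_i}\ne0 .
$$
We first show that it suffices to find numbers $u_i$ with
$$
\sum_iu_i=1,\qquad|u_i|<g_i|v_i-u_i|. \tag{18}
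$$

Given such numbers, consider linear combinations $T$ of the functions $(1-r)\zeta/(z-r\zeta)$, where $\zeta$ runs through the $2h$ distinct points $e^{\pm j\omega_i}$. On the unit circle, each function has modulus at most one and equals one at $\zeta$. As $r\uparrow1$, it tends to zero uniformly away from $\zeta$.

For $r$ close to one, there is thus a unique combination with $T(e^{j\omega_i})=u_i/(v_i-u_i)$ and conjugate values at the conjugate points. It is real, stable and strictly proper. It also satisfies the octave bounds, because (18) is strict, no $|\omega_i|$ is an octave endpoint, and $\inf_d\gamma_d>0$. A minimal realization of $T$ defines a loop (1). The signal $u(t)=\sum_iu_ie^{j\omega_it}$ satisfies $\mathcal Su=v$ and $u=T(v-u)$, so this loop has a trajectory that does not decay.

To find the $u_i$, note that $|1-v_i|\gtrsim\min\{1,h|\omega_i|\}$. Indeed, $|\operatorname{Im}v_i|\gtrsim h|\omega_i|$ if $|\omega_i|\le\pi/h$, and $|v_i|\le1/\sqrt2$ otherwise. Hence there is an absolute constant $C_1$ with the following property. If $\gamma_d\min\{1,H/d\}>C_1$ for some $d$, we may choose $\vartheta$ such that $\omega_1\in\Omega_d$, and (18) holds with $u_1=1$ and all other $u_i=0$.

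If there is no such $d$, then $\sum_{d\le h/4}\gamma_d\ge\mathcal I-3C_1$. Take $\vartheta=2$, so that $|v_i|\ge1/(h|\omega_i|)$. Each $\Omega_d$ with $d\le h/4$ contains at least $h/(8d)$ of the $\omega_i$. Summing over the indices in these octaves, we get
$$
Z:=\sum_ig_i|v_i|\ge\frac{\mathcal I-3C_1}{8\pi}>1+C_1
$$
once $\mathcal I$ exceeds an absolute constant. Set $u_i=g_i|v_i|/Z$ for these indices and $u_i=0$ for the others. For the former, $g_i\le C_1$ gives $|v_i-u_i|\ge|v_i|(1-C_1/Z)>|v_i|/Z$. Thus (18) holds. ∎

### D. Proof of Corollary 1

Let $\alpha$ and $c_1$ be as in the proof of Theorem 1(i), and write $T_c(s)=K(sI-A_K)^{-1}B$. If $c$ is small enough,
$$
\Theta_c(s):=\frac{s\,T_c(s)}{\alpha s+1/\bar h}\qquad\text{satisfies}\qquad\|\Theta_c\|_\infty\le\frac\gamma\alpha+\mu\bar h\le\frac{c_1}2 .
$$
Choose $0<\eta\le1/(2\bar h)$ such that $A_K+\eta I$ is Hurwitz and $\|\Theta_c(s)\|\le\frac34c_1$ for $\operatorname{Re}s\ge-\eta$.

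Let $H$ be a power of two, $\tau=\bar h/H$ and $\rho=1-\eta\tau$, so that $\rho^H\ge\frac12$. Consider the Euler model $(I+\tau A,\tau B,K)$ with sampling intervals at most $H$. Its function (6) satisfies
$$
\Theta(1+\tau s)=\frac{s\,T_c(s)}{(\alpha+1/H)s+1/\bar h}.
$$
As $H\to\infty$, the sets $\{s:|1+\tau s|\ge\rho\}$ decrease on the Riemann sphere to the half-plane $\operatorname{Re}s\ge-\eta$. The claim in the proof of Theorem 1(i) therefore applies for all large $H$.

Define $\Phi(h):=e^{Ah}+\int_0^he^{As}\,ds\,BK$, and fix $h_1,\dots,h_q\in(0,\bar h]$. Apply (3) to the periodic repetition of the intervals $\lceil h_i/\tau\rceil$. The transition matrix of the Euler model over one period has spectral radius less than $\rho^{\sum_i\lceil h_i/\tau\rceil}$. Letting $H\to\infty$, we find that $\Phi(h_q)\cdots\Phi(h_1)$ has spectral radius at most $e^{-\eta\sum_ih_i}$.

Thus every finite product from the compact family $\{e^{\eta h}\Phi(h):0\le h\le\bar h\}$ has spectral radius at most one. By the Berger–Wang theorem [19], a bounded family with this property has joint spectral radius at most one.

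Put the family into block triangular form with irreducible diagonal blocks. A compact irreducible family with joint spectral radius at most one admits a norm in which all its members have induced norm at most one [20]. The off-diagonal blocks are $O(h)$, because $\Phi$ is Lipschitz and $\Phi(0)=I$. A suitably weighted sum of the block norms therefore gives an induced norm with
$$
\|e^{\eta h}\Phi(h)\|\le1+\eta h/2,\qquad0\le h\le\bar h .
$$
Hence $\|\Phi(h)\|\le e^{-\eta h/2}$ in this norm, which proves uniform exponential stability. ∎
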